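# The Length of Competing Paths on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routes from $M$ random senders to one receiver are studied in the ground state of the overlap cost $\sum|I_{ij}|^\alpha$, $\alpha>1$. The network is a supercritical random graph on $N$ nodes, whose degrees have a finite moment of some order above one and obey mild regularity conditions. For $M\to\infty$ and a receiver of degree $k_r\le M$ in the giant component, the average and typical route lengths are proved to be $\ln(M/k_r)/h_\alpha+\ln(N/M)/\ln\mu+o(\ln N)$. Here $\mu$ is the branching ratio and $h_\alpha$ is the entropy of the optimal flow on the cavity tree. This entropy is finite, and is smaller than $\ln\mu$ unless the degree distribution is regular. At any positive sender density, avoiding congestion therefore lengthens routes by a constant factor on Erdős–Rényi graphs. On scale-free multigraphs with distances of order $\ln\ln N$, it produces routes of order $\ln N$.

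---

Traffic converging on a router or a city center often has to leave its shortest routes to relieve congestion. Yeung and Saad [1] modeled this by integer flows on a sparse random graph, with a convex cost on each link. Using the cavity method with one receiver per hundred nodes, they found that the average route first lengthens as senders are added. It then saturates on Erdős–Rényi (ER) networks and shortens again on regular and scale-free (SF) networks. We ask how these detours scale with the system. Does optimal routing add a few hops to a route, or does it change the leading term of its length?

Competing paths between many source–destination pairs have since been studied by statistical physics methods and simulation [2–4]. The closest rigorous results concern linear problems. On expanders, electrical flows are within a logarithmic factor of shortest routing in total length [5]. On Galton–Watson trees, harmonic measure concentrates on an exponentially small part of each generation; this is the dimension drop of Lyons, Pemantle and Peres [6,7]. Berestycki, Lubetzky, Peres and Sly showed that this drop delays the mixing of random walks on random graphs with light-tailed degrees [8]. We know of no asymptotic formula for the route length in the model of Ref. [1].

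The difficulty is that the energy says little about the length. With many senders the energy is dominated by the links near the receiver, whereas length accumulates on every scale of load. Moreover, the flow is integer valued, the current law is nonlinear, and the routes run far beyond any loop-free neighborhood of the receiver.

In this Letter we determine the leading term of the route length for every $\alpha>1$, on the random graphs specified below. A route follows a nonlinear harmonic measure while it shares links with many others, and finishes at the rate of a shortest path. The result covers regular, ER and SF networks, with random or hub receivers. Complete proofs are given in the Supplemental Material.

*Model:* Node $i=1,\dots,N$ carries $k_i$ half-edges, and a uniform pairing of all half-edges gives a multigraph $G$. A node $r$ with $k_r\ge1$, specified before the pairing, is the receiver. Let $N\rho_N(k)$ be the number of other nodes of degree $k$. We assume that, for a fixed distribution $\rho$ and some $\eta\in(0,1)$,

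$$
\begin{gathered}
\sum_k k^{1+\eta}\rho(k)<\infty,\qquad \sum_k k\,|\rho_N(k)-\rho(k)|\le N^{-\eta},\\
k_r\le N^{1-\eta},\qquad \sum_k k^2\rho_N(k)\to\sum_k k^2\rho(k)\le\infty .
\end{gathered}\tag{1}
$$

Let $P(Z=k-1)=k\rho(k)/\langle k\rangle$, and assume that $\mu=EZ\in(1,\infty]$. This includes regular graphs of degree at least three, ER graphs with $\langle k\rangle>1$, and supercritical SF networks with $\rho(k)\propto k^{-\gamma}$, $\gamma>2$. When $\sum_i k_i^2=O(N)$, the graph may be conditioned to be simple.

We select $M$ nodes other than $r$, uniformly and independently of $G$. The $m$ of them lying in the component of $r$ are the senders. A ground state minimizes

$$\mathcal H=\sum_{(ij)}|I_{ij}|^\alpha$$

over integer flows carrying one unit between each sender and $r$. It has no directed cycle, so it splits into $m$ routes that follow the flow. Their lengths $L_1,\dots,L_m$ have average $\langle L\rangle=m^{-1}\sum_{(ij)}|I_{ij}|$. We orient all flows away from $r$.

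The cavity tree $\mathcal T$ is a Galton–Watson tree with root $o$ and offspring law $Z$. Put $s=\alpha-1$. For real-valued flows, the cavity energy of the branch entered through a vertex $v$ is $C(v)^{-s}|I|^\alpha$, where

$$
C(v)=g(S(v)),\qquad S(v)=\sum_{w\text{ child of }v}C(w),\qquad g(S)=\frac{S}{(1+S^s)^{1/s}}.\tag{2}
$$

We take the decreasing limit of the solutions with $C=1$ in generation $n$. These are nonlinear conductances, as studied in Ref. [9]. On an infinite tree the optimal unit flow is

$$
\theta(o)=1,\qquad \theta(w)=\theta(w^-)\,C(w)/S(w^-),\tag{3}
$$

where $w^-$ is the parent of $w$ and $0/0=0$. It defines a random ray $\xi_0,\xi_1,\dots$ that passes through $w$ with probability $\theta(w)$.

*Solutions:* The route length is governed by the entropy of this ray,

$$h_\alpha=-\lim_{n\to\infty}n^{-1}\ln\theta(\xi_n).$$

**Theorem 1.** *Assume Eq. (1) and $\mu>1$, fix $\alpha>1$, and let $M\to\infty$ with $k_r\le M<N$. Put*

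$$
L^*=\frac{\ln(M/k_r)}{h_\alpha}+\frac{\ln(N/M)}{\ln\mu},\tag{4}
$$

*where the second term is zero if $\mu=\infty$. For every $\epsilon>0$, with probability tending to one, either $r$ lies outside the largest component or*

$$\frac1m\sum_{i=1}^m|L_i-L^*|\le\epsilon\ln N$$

*for every ground state and every splitting into routes.*

**Theorem 2.** *Suppose that $\mu>1$ and $EZ^\eta<\infty$ for some $\eta>0$. For each $\alpha>1$, the limit $h_\alpha$ exists almost surely on survival and is a constant in $(0,\infty)$. Moreover:*

1. *$h_\alpha\le\ln\mu$, with equality exactly when $Z$ is constant.*
2. *$h_\alpha\to\ln\mu$ as $\alpha\downarrow1$.*
3. *If $Z\ge2$ and $b_\alpha=(1-2^{-s})^{1/s}$, then $b_\alpha E\ln Z+\ln b_\alpha\le h_\alpha\le b_\alpha^{-1}E\ln Z$. In particular $h_\alpha\to E\ln Z$ as $\alpha\to\infty$.*

For $\alpha=2$, the constant $h_2$ is the dimension of harmonic measure, and statement 1 is the dimension drop of Ref. [6].

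*Detours:* Take a random receiver. Typical distances are asymptotic to $\ln N/\ln\mu$ when $\mu<\infty$ [10]. With $M=N^\beta$ senders, the ratio of route length to distance therefore tends to

$$1+\beta\left(\frac{\ln\mu}{h_\alpha}-1\right).$$

At any fixed sender density $M/N\to f_s>0$, it tends to $\ln\mu/h_\alpha$, independently of $f_s$. This limit is one on regular networks, and strictly larger on ER networks and on SF networks with $\gamma>3$. On the latter two, almost no sender uses a shortest path, even at full density.

For $2<\gamma<3$, distances are of order $\ln\ln N$ [10], but $h_\alpha$ remains finite. Any positive power of $N$ senders then makes the optimal routes of order $\ln N$, however close $\alpha$ is to one.

*Hub receivers:* Equation (4) also measures the advantage of hubs observed in Ref. [1]. With independent power-law degrees, the largest hub has $k_r=N^{1/(\gamma-1)+o(1)}$. At fixed sender density, moving the receiver there multiplies $\langle L\rangle$ asymptotically by $(\gamma-2)/(\gamma-1)$, for every $\alpha>1$. On ER networks the same move leaves the leading term unchanged. Several interchangeable receivers are covered by merging them into one node, provided their total degree meets the conditions on $k_r$.

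Optimal routing to a common receiver is thus controlled by two exponents: the branching rate of the network, and the entropy of the flow that it carries. Our results are first order in $\ln N$. They show that the peak and oscillations found in Ref. [1] for regular graphs are of lower order when $M\to\infty$, but do not determine their size. They also do not cover a fixed positive density of receivers.

---

# Supplemental Material

The volume $\operatorname{vol}A$ of a node set is the sum of its degrees, and $\partial A$ is the set of links leaving it. Positive constants $K,c$ may change from line to line. We write "whp" for "with probability tending to one".

Under Eq. (1) and $\mu>1$, the largest component whp has $(\zeta+o(1))N$ nodes, for a constant $\zeta>0$ [11]. We call it the giant. Statements about routes are made on the event that it contains $r$, so that $m=(\zeta+o(1))M$ whp. We denote the two terms of Eq. (4) by $L^{\rm in}$ and $L^{\rm out}$, in that order.

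## I. Proof of Theorem 2

The minimum of $\sum_w\vartheta_w^\alpha C_w^{-s}$ over probability vectors $\vartheta$ is $(\sum_wC_w)^{-s}$. Hence, with $C=1$ in generation $n$, the quantity $S(o)^{-s}$ is the least cost of a unit flow from $o$ to that generation.

Let $|v|$ be the generation of $v$. By a theorem of Lyons [12], almost surely on survival and for each $\lambda\in(1,\mu)$, the tree carries a unit flow to infinity with $\vartheta(v)\le K_\lambda\lambda^{-|v|}$, where $K_\lambda$ is random and finite. The cost of this flow is at most $K_\lambda^s/(\lambda^s-1)$. Thus

$$S(o)^s\ge K_\lambda^{-s}(\lambda^s-1)>0.\tag{S1}$$

In particular, $C(v)>0$ exactly when the subtree $\mathcal T_v$ survives. Define

$$U(v)=\prod_{o<w\le v}(1+S(w)^s)^{-1/s},\qquad u(v)=U(v)/S(o),\tag{S2}$$

the product running along the path from $o$ to $v$. Induction gives

$$\theta(w)=u(w^-)C(w)=u(w)S(w),\qquad u(w^-)^s-u(w)^s=\theta(w)^s.\tag{S3}$$

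*A stationary measure.* We follow the ergodic approach of Ref. [6], obtaining the stationary measure from monotonicity. Let $\mathbf Q$ be the law of $(\mathcal T,\xi)$ conditioned on survival. Let $\sigma$ be the shift to the subtree at $\xi_1$, and write $C=C(o)$, $S=S(o)$.

Fix everything outside $\mathcal T_v$ and regard $\theta(v)$ as a function of $a=C(v)\in(0,1]$. All conductances on the path to $v$ increase with $a$. So $\theta(v)$ increases by Eq. (3), while $\theta(v)/a=u(v^-)$ decreases by Eq. (S2).

Sum over $|v|=n$ and average over the outside. It follows that $\sigma^n(\mathcal T,\xi)$ has a density $p_n(C)$ with respect to $\mathbf Q$, where $p_n(a)$ increases and $p_n(a)/a$ decreases. Hence $ap_n(1)\le p_n(a)\le p_n(1)$. Since the density has mean one,

$$C\le p_n(C)\le1/\mathbf Q[C].\tag{S4}$$

The same argument applies when the initial root has any fixed number of children.

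The increasing functions of $C$ obeying Eq. (S4) form a weakly compact convex subset of $L^2(\mathbf Q)$. A weak limit of the averages $n^{-1}\sum_{j\le n}p_j$ is therefore the density of a $\sigma$-invariant measure $\nu$. This density is increasing and obeys Eq. (S4), so $\nu$ is equivalent to $\mathbf Q$.

To prove ergodicity, let $\Phi$ be bounded and invariant, and put $\bar\Phi(\mathcal T)=E[\Phi\mid\mathcal T]$. Martingale convergence gives $\bar\Phi(\mathcal T_{\xi_n})\to\Phi$. Stationarity then gives $\Phi=\bar\Phi(\mathcal T)=\bar\Phi(\mathcal T_{\xi_1})$. Every surviving child can be $\xi_1$, so $\bar\Phi$ agrees on all their subtrees. With positive probability there are two such subtrees, and they are independent. Hence $\bar\Phi$ is constant.

The ergodic theorem now gives the limit $h_\alpha=\nu[-\ln\theta(\xi_1)]$. It is positive because the flow can split. It is at most $\nu[\ln Z]$, which is finite by Eq. (S4).

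We also use the following consequence of the ergodic theorem. Two nonnegative functions that differ by $\Phi-\Phi\circ\sigma$, with $\Phi$ finite, have the same $\nu$-mean. Indeed, $n^{-1}\Phi\circ\sigma^n\to0$ in probability.

*Statement 1.* We may assume $\mu<\infty$. The Seneta–Heyde theorem [13] provides a function $W(\mathcal T)$, finite and positive on survival and zero otherwise, with $\mu W(\mathcal T)=\sum_{|w|=1}W(\mathcal T_w)$. By Gibbs' inequality and the preceding remark,

$$h_\alpha\le\nu\left[-\ln\frac{W\circ\sigma}{\mu W}\right]=\ln\mu .$$

Equality forces $C/W$ to agree on all surviving children, and hence to be constant by independence. Then $S=\mu g(S)$, so $S$ and $C$ are constant on survival. There are therefore exactly $\mu$ surviving children on that event.

If the extinction probability $q$ were positive, a single surviving child would also be possible. Thus $q=0$ and $Z=\mu$. Conversely, a constant $Z$ gives equal splitting and $h_\alpha=\ln\mu$.

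*Statement 2.* We have $-\ln\theta(\xi_1)=s^{-1}\ln(1+S^s)+\ln C-\ln C\circ\sigma$. Since the density of $\nu$ increases with $C$,

$$h_\alpha=s^{-1}\nu[\ln(1+S^s)]\ge s^{-1}\mathbf Q[\ln(1+S^s)].$$

Equation (S1) and Fatou's lemma give $\liminf_{s\downarrow0}h_\alpha\ge\ln\lambda$ for every $\lambda<\mu$.

*Statement 3.* Since $g(2b_\alpha)=b_\alpha$, all conductances lie in $[b_\alpha,1]$. The entropy of the first step thus lies between $\ln(b_\alpha Z)$ and $\ln Z$. By Eq. (S4), the density of $\nu$ lies between $b_\alpha$ and $1/b_\alpha$. ∎

## II. Estimates on the cavity tree

From now on the root has $k_r$ children, and every other vertex $w$ has an independent number $Z_w$ of children with law $Z$.

**Lemma 1.** *There is an integer $n_*$ with $h_\alpha^{-1}\ln N\le n_*=O(\ln N)$ such that the following hold whp on survival.*

*(a) $u(o)\le(\ln N)/k_r$, and $u(v)<1/N$ whenever $|v|\ge n_*$.*

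*(b) Let the non-root vertices be marked with probability $p$, the pairs consisting of $Z_w$ and the mark being independent and identically distributed. Then the sum of $u(w^-)$ over marked $w$ with $|w|\le n_*$ is at most $pN^{o(1)}$.*

*(c) $\ln\theta(\xi_n)=-\ln k_r-nh_\alpha+o(\ln N)$, uniformly for $1\le n\le n_*$. Here the probability includes the ray.*

*Proof.* On survival, whp $k_r/\ln N\le S(o)\le k_r$. This follows from the law of large numbers along subsequences with $k_r\to\infty$, and from Eq. (S1) along bounded ones.

(a) Let $Y$ be the sum of $Z-1$ independent conductances, and put $\kappa_b=E[Z(1+Y^s)^{-b/s}]$. In Eq. (S2), omit the last factor, and keep in each other $S(w)$ only the children off the path. The remaining factors are independent, so

$$E\sum_{|v|=n}U(v)^b\le k_r\kappa_b^{\,n-1}.$$

Chebyshev's inequality gives $E[\min(1,1/Y)\mid Z]\le K/Z$, so $\kappa_1<\infty$. By dominated convergence, $\kappa_b\to E[Zq^{Z-1}]$ as $b\to\infty$. This limit is the slope of the generating function at the extinction probability, and is less than one.

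Choose $b$ with $\kappa_b<1$, and let $n_*$ be a large multiple of $\ln N$. Markov's inequality gives $U\le N^{-2}$ throughout generation $n_*$ whp. Since $U$ decreases along rays, (a) follows.

(b) For $|w|=j$, let $U^0(w^-)$ be the value of $U(w^-)$ when $C(w)$ is set to zero. It is independent of $\mathcal T_w$ and of the mark at $w$.

The function $g$ is concave, with $g(0)=0$ and $g(a)^{-s}=1+a^{-s}$. So this change lowers $S$ at the $i$th ancestor of $w$ by at most $g^{\circ(i-1)}(1)=i^{-1/s}$. Since $\ln(1+S^s)$ is uniformly continuous,

$$U(w^-)\le U^0(w^-)\le e^{o(j)}U(w^-),$$

with a deterministic $o(j)$. By Eq. (S3), $\sum_{|w|=j}U(w^-)C(w)=S(o)$. Therefore

$$E[C]\;E\sum_{|w|=j}U^0(w^-)=E\sum_{|w|=j}U^0(w^-)C(w)\le e^{o(j)}k_rE[C].$$

The marked part of $\sum_{|w|=j}U(w^-)$ thus has mean at most $pk_re^{o(j)}$. Sum over $j$, apply Markov's inequality, and divide by $S(o)$.

(c) The pair $\sigma(\mathcal T,\xi)$ has bounded density with respect to $\mathbf Q$, by Eq. (S4). Hence $\theta(\xi_1)=C(\xi_1)/S(o)=N^{o(1)}/k_r$, and Theorem 2 applies to the later steps. ∎

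Parts (a) and (b), with $p=1$, give

$$\operatorname{vol}\{u>\delta\}\le N^{o(1)}/\delta\qquad\text{for all }\delta\ge1/N.\tag{S5}$$

## III. Expansion of the graph

We explore $G$ by pairing, one at a time, the *active* half-edges, meaning the unpaired ones at discovered nodes. A pairing changes their number by $k-2$ if it discovers a node of degree $k$, and by at least $-2$ in every case.

Fix $\lambda\in(1,\mu)$. By Eq. (1), if $K$ is large and $\epsilon_0$ is small, two facts hold for large $N$ while the discovered volume is at most $\epsilon_0N$:

- The increment, capped at $K$, has conditional mean at least $\lambda-1+c$.
- The partner lies at a discovered node with probability $O(\epsilon_0)$.

Both remain true if $o(N)$ half-edges are removed beforehand. We take $\epsilon_0<\zeta$.

The next lemma is a version of known expansion estimates for connected sets [14].

**Lemma 2.** *There is $c_0\in(0,1)$ with the following property, for every node $v$ and every $n$. The probability that some connected $A\ni v$ has $n\le\operatorname{vol}A\le\epsilon_0N$ and $|\partial A|<c_0\operatorname{vol}A$ is at most $Ke^{-cn}$.*

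*Proof.* Explore such a set from $v$ in a fixed order, but discard a half-edge instead of pairing it if it belongs to $\partial A$. The exploration dies after $t\ge\frac12\operatorname{vol}A$ steps, of which at most $2c_0t$ are discards.

For a prescribed $t$ and prescribed discard times, death requires the pairing increments to sum to at most $2c_0t$. For small $c_0$, Azuma's inequality bounds this probability by $e^{-ct}$, with $c$ independent of $c_0$. There are at most $e^{ct/2}$ choices of discard times if $c_0$ is small enough. Sum over $t\ge n/2$. ∎

Thus whp every connected set with volume between $K\ln N$ and $\epsilon_0N$ has $|\partial A|\ge c_0\operatorname{vol}A$.

Let $\phi(v)$ be the minimum of $|\partial A|/\operatorname{vol}A$ over connected $A\ni v$ of volume at most $\epsilon_0N$, with $\phi=0$ at isolated nodes. In the giant, all these sets have nonempty boundary. So whp $\phi\ge1/(K\ln N)$ throughout the giant. Also, uniformly in $v$,

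$$P(v\text{ lies in the giant and }\phi(v)<1/n)\le Ke^{-cn}+o(1),\qquad n\ge1/c_0.\tag{S6}$$

Put

$$V_1=\left\lfloor\min\left(Me^{\sqrt{\ln N}},\,N/\ln\ln N\right)\right\rfloor.$$

For a fixed $\phi_0\in(0,c_0]$, call a set *anchored* if its volume is at least $V_1$, and either it is connected or each of its components contains a node with $\phi\ge\phi_0$.

**Lemma 3.** *Fix $\phi_0$ and $\lambda\in(1,\mu)$. Whp, any two anchored sets remain within distance $\ell=\log_\lambda(N/V_1)$ after the deletion of any set of at most $\phi_0V_1/2$ links.*

*Proof.* Put $\Lambda=N/V_1\to\infty$ and $V_2=\lceil V_1\ln^2\Lambda\rceil=o(N)$. By adding nodes one at a time until the volume reaches $V_1$, we may replace the two sets by anchored subsets $A,B$ with at most $V_1$ nodes each. Let $D$ be the set of deleted half-edges, so that $|D|\le V_1$.

Balls around $A$ or $B$ in $G-D$ are anchored. Their volume in $G$ therefore grows by a factor of at least $1+\phi_0/2$ per step, until it exceeds $\epsilon_0N$. For some $j_0=O(\ln\ln\Lambda)$, both balls of radius $j_0$ touch at least $V_2$ links of $G-D$.

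There are $e^{O(V_1\ln\Lambda)}$ triples $(A,B,D)$ of these sizes. It suffices to show that, for a fixed triple, this growth together with a distance above $\ell$ has probability at most $e^{-cV_2}$. Condition on $D$ being a union of links. The other half-edges are then uniformly paired.

Choose $\lambda_1<\mu$ and $a>0$ with $\lambda_2=\lambda_1/(1+a)>\lambda$. Run a breadth-first search from $A$ for up to $\lfloor\epsilon_1N\rfloor$ pairings. The degrees are uniformly integrable by Eq. (1). So a small $\epsilon_1$ keeps the discovered volume below any prescribed fraction of $N$.

By Azuma's inequality, except with probability $e^{-cV_2}$, the following holds at every time $t\ge V_2$ reached by the search. There are at least $(\lambda_1-1)t$ active half-edges, and at most $at$ pairings have hit discovered nodes.

Let $\tau_j$ be the time at which the ball of radius $j$ has no unpaired half-edge left. Then $\tau_{j_0}\ge V_2$. Each half-edge active at time $\tau_j$ is used by time $\tau_{j+1}$, and only a pairing that hits a discovered node can use two. So for $j\ge j_0$, as long as $\tau_{j+1}\le\epsilon_1N$,

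$$\tau_{j+1}\ge\lambda_1\tau_j-a\tau_{j+1}.$$

The search therefore ends within radius $j_0+\log_{\lambda_2}\Lambda+O(1)$, with at least $cN$ active half-edges.

Unless $B$ has already been reached, now search from $B$. Until the searches meet, each pairing hits one of those half-edges with probability at least $c$. So $V_2$ pairings without a meeting have probability at most $e^{-cV_2}$. Otherwise the distance is at most $2j_0+\log_{\lambda_2}\Lambda+O(1)\le\ell$. ∎

## IV. Lightly loaded links

Fix a ground state. We use the standard node potentials of minimum-cost flow [15]. Give an oriented link $e=(i,j)$ the weight $|I_e+1|^\alpha-|I_e|^\alpha$. No closed walk has negative weight: optimality deals with cycles, and convexity with a link traversed back and forth.

On the giant, let $-\pi(v)$ be the least weight of a path from $r$ to $v$. Writing $\nabla_e\pi=\pi(i)-\pi(j)$, we obtain

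$$|I_e|^\alpha-|I_e-1|^\alpha\le\nabla_e\pi\le|I_e+1|^\alpha-|I_e|^\alpha.\tag{S7}$$

Thus $\pi$ falls by at least one at each step of a route, and changes by at most one across an idle link.

Every $v\ne r$ has a strictly higher neighbor. This is clear if flow enters $v$. Otherwise all links at $v$ are idle, and we use the last link of a least-weight path. Hence every nonempty set $\{\pi\ge t\}$ is connected and contains $r$.

*High potentials.* We grow level sets, as in the analysis of electrical flows on expanders [5]. Let $K_r$ denote quantities bounded in terms of $1/\phi(r)$. They are bounded in probability by Eq. (S6).

Let $t(V)$ be the largest $t$ with $\operatorname{vol}\{\pi\ge t\}\ge V$. No flow enters this set, and at most $M$ units leave it. If its volume is at most $\epsilon_0N$, at least $\phi(r)V/2$ boundary links have load at most $2M/(\phi(r)V)$.

By Eq. (S7), lowering the level by $\alpha[1+2M/(\phi(r)V)]^s$ therefore raises the volume to at least $(1+\phi(r)/2)V$. Iterating,

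$$t(V)-t(V')\le K_r\left[(M/V)^s+1+\ln(V'/V)\right],\qquad 0<V\le V'\le\epsilon_0N.$$

Put $t_0=t(\min(M,V_1))$ and $t_1=t(V_1)$. We conclude that $0\le t_0-t_1=o(\ln N)$, and that

$$\operatorname{vol}\{\pi>t_0+\alpha y^s\}\le K_rM/(1+y)\qquad\text{for all }y\ge0.\tag{S8}$$

*Low potentials.* We first claim that an anchored set $B\subset\{\pi\le t_1-d\}$ with $d>0$ forces

$$d\le\log_\lambda(N/M)+o(\ln N).\tag{S9}$$

Let $\tilde\pi$ be $\pi$ clipped to $[t_1-d,t_1]$. Summing along routes gives $\sum_e|I_e||\nabla_e\tilde\pi|\le Md$. If $|\nabla_e\tilde\pi|>b\ge1$, then $|I_e|\ge cb^{1/s}$ by Eq. (S7). There are thus at most $KMd\,b^{-\alpha/s}$ such links.

Take $b=\max\{1,(K'Md/V_1)^{s/\alpha}\}$ with $K'$ large, and delete these links. Lemma 3, applied to $B$ and $\{\pi\ge t_1\}$, gives $d\le b\ell$. So either $d\le\ell$ or $d\le K\ell^\alpha(M/V_1)^s$. The latter bound is $o(\ln N)$ for both possible values of $V_1$. This proves Eq. (S9).

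Next, let $B$ be a union of components of $\{\pi\le t\}$, with $\operatorname{vol}B\le\epsilon_0N$ and $|\partial B|\ge\varphi\operatorname{vol}B$. No flow leaves $B$. The inflow is the number of senders in $B$, which is at most $\operatorname{vol}B$. So at least $\frac12\varphi\operatorname{vol}B$ boundary links have load at most $2/\varphi$.

Raising $t$ by $\alpha(1+2/\varphi)^s$ therefore multiplies the volume of these components by at least $1+\varphi/2$. We iterate this until the set is anchored, and then apply Eq. (S9). We do so from three starting sets.

1. Start from the component of an arbitrary node, with $\varphi=1/(K\ln N)$. This gives $\min\pi\ge t_1-(\ln N)^K$.

2. Start from the component of the node $\lceil K\ln N\rceil$ steps before the end of a route, if the route is that long. This component contains the rest of the route, so we may take $\varphi=c_0$. The node therefore has potential at least $t_1-O(\ln N)$. Hence every route makes $O(\ln N)$ steps below $t_1$.

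3. Fix a small $a>0$. By Eq. (S6), we can choose $\phi_0$ so that, with probability at least $1-a-o(1)$, at most $aM$ senders have $\phi<\phi_0$. Among the others, take the $\lceil aM\rceil$ with lowest potential. Start from their components, at the highest of their levels, with $\varphi=\phi_0$. These become anchored after a rise of $O(\sqrt{\ln N})$. Since $a$ and $\lambda$ are arbitrary, all but $o(M)$ senders have $\pi\ge t_1-L^{\rm out}-o(\ln N)$.

By the last two statements, the steps ending at or below $t_0$ number at most $m[L^{\rm out}+o(\ln N)]$ in total.

A link of load at least $j\ge1$ with both ends above $t_0$ has an end above $t_0+\alpha(j-1)^s$. By Eq. (S8) there are at most $K_rM/j$ such links. Summing over $j\le z$ gives

$$\sum_{e:\,|I_e|\le z}|I_e|\le m\left[L^{\rm out}+K_r\ln z+o(\ln N)\right]\qquad\text{for all }z\ge2.\tag{S10}$$

Finally, fix a small $\epsilon>0$ and put $x=N^\epsilon$. Let $f=(\pi-\min\pi)/\alpha$ and $\psi(t)=\operatorname{sgn}(t)|t|^{1/s}$. Equation (S7), Eq. (S8) and the bound on $\min\pi$ give

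$$|I_e-\psi(\nabla_ef)|\le1,\qquad \operatorname{vol}\{f>y^s\}\le N^{o(1)}M/y\quad\text{for all }y\ge x.\tag{S11}$$

## V. Heavily loaded links

In this section we assume $M>k_rx^5$, and call a link *heavy* if $|I_e|>x^3$. We compare the ground state with $m\theta$ through a finite tree common to $G$ and $\mathcal T$. Limiting an exploration according to harmonic mass is an idea of Ref. [8]; the stopping rule below needs no look-ahead.

*A finite tree.* Let $T$ be a finite subtree containing $o$. Its *exits* are the vertices outside $T$ whose parents lie in $T$. Set $C=1$ at the exits, and define $\theta_T$ and $u_T$ by Eqs. (2), (3) and (S2). An exit $w$ receives the flow $u_T(w^-)$. On survival, Eq. (S2) gives $u_T\le u$ on $T$, since the conductances have only increased.

Start from $T=\{o\}$. While some exit has $u_T(w^-)>x/M$, add the first such exit to $T$. Stop in any case after $Mx^{-3/4}$ additions.

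On survival, each added vertex has $u(w^-)>x/M$. By Lemma 1(a) and Eq. (S5), whp $T$ has depth at most $n_*$ and the cap is not reached. Hence

$$mu_T(w^-)\le x\quad\text{at every exit }w.\tag{S12}$$

*Coupling with the graph.* Give each non-root vertex a label $H_w$, a uniform half-edge of $G$, lying at a node $i_w$. Call $w$ *mismatched* if $i_w=r$ or $k_{i_w}\ne Z_w+1$. By Eq. (1), we can take the pairs $(Z_w,H_w)$ independent and identically distributed, with mismatch probability $O(N^{-\eta})$.

Place $o$ at $r$ and assign the half-edges of $r$ to its children. When $w$ is added to $T$, reveal $(Z_w,H_w)$. If $w^-$ is placed, and $H_w$ and the half-edge assigned to $w$ are distinct and unpaired, pair them. If in addition $w$ is not mismatched, place it at $i_w$ and assign the other half-edges there to its children.

At the end, pair all remaining half-edges uniformly. Each pairing made has a uniform unpaired partner, so the result has the law of $G$.

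Call $w$ *rare* if its offspring number has probability less than $x^{-\eta/4}$. Since $EZ^\eta<\infty$, this has probability at most $N^{-c}$, and other vertices have $Z_w\le Kx^{1/4}$. Call $w\in T\setminus\{o\}$ *faulty* in any of three cases:

1. It is mismatched or rare.
2. Another vertex of $T$ has its label at $i_w$.
3. It is a child of $o$ whose assigned half-edge is the label of a vertex of $T$.

Let $T'$ be $T$ with the faulty vertices and their descendants removed. By induction, $T'$ is embedded in $G$ with its degrees preserved.

On extinction, the size of $\mathcal T$ is bounded in probability, uniformly in $k_r$. Some exit always carries at least $1/|\mathcal T|$, so whp the procedure exhausts $\mathcal T$ without faults. Then $r$ lies outside the giant. We may therefore work on survival.

We claim that whp

$$\mathcal E:=m\sum_{w\text{ faulty}}u(w^-)\le MN^{-c}.\tag{S13}$$

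Case 1 is covered by Lemma 1(b).

For case 2, condition on $\mathcal T$, which determines $T$, and on the other labels. Let $w$ be a vertex that is not rare. Each half-edge has probability at most $Kx^{\eta/4}/N$ of being $H_w$. If $w$ is not mismatched, a coincidence requires one of at most $|T|(Z_w+1)$ half-edges. Its probability is thus $O(x^{-1/4})$. Now use Lemma 1(b) with $p=1$ and Markov's inequality.

In case 3, the expected number of vertices is $O(k_rx^{-3/4})$, and each has $u(w^-)\le(\ln N)/k_r$. This proves Eq. (S13).

*Comparison of flows.* The next lemma uses the truncation method for nonlinear elliptic equations with measure data [16]. Here $\operatorname{div}$ denotes net outflow.

**Lemma 4.** *On a locally finite graph, let $f,f'\ge0$. Put $F=\psi(\nabla f)$, $F'=\psi(\nabla f')$ and $\Omega_y=\{\max(f,f')>y^s\}$. Suppose that*

$$\operatorname{vol}\Omega_y\le N^{o(1)}M/y\quad\text{for all }y\ge x^2,\qquad \sum_{v\in\Omega_{x^2}}|\operatorname{div}(F-F')(v)|\le MN^{-c}.$$

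*Then the sum of $|F_e-F'_e|$ over links with $\max(|F_e|,|F'_e|)>x^3/4$ is $o(M)$.*

*Proof.* Let $\beta=N^{-c'}$ with $0<c'<\min(\epsilon s,c/\alpha)$, and fix $y\ge x^3/4$. Put $\Delta=f-f'$ and

$$\chi=\operatorname{sgn}(\Delta)\min\{(|\Delta|-x^{2s})_+,\ (y/\beta)^s\}.$$

This function is supported on $\Omega_{x^2}$. Summation by parts gives

$$\sum_e(F_e-F'_e)\nabla_e\chi\le(y/\beta)^sMN^{-c}.\tag{S14}$$

Every term is nonnegative, because $\psi$ is increasing and $\chi$ is nondecreasing in $\Delta$.

Consider the links with $y<\max(|F_e|,|F'_e|)\le2y$. They all touch $\Omega_y$. So those with $|F_e-F'_e|\le\beta y$ contribute at most $\beta MN^{o(1)}$ to the required sum. The same bound holds for those touching $\Omega_{y/\beta}$.

On each remaining link, $|\Delta|\le(y/\beta)^s$ at both ends. We use the inequality

$$|\psi^{-1}(a)-\psi^{-1}(b)|\ge c\max(|a|,|b|)^{s-1}|a-b|,$$

which follows from homogeneity and compactness. It gives $|\nabla_e\Delta|\ge c\beta y^s$, and hence

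$$|\nabla_e\chi|\ge c\beta y^s-2x^{2s}\ge\tfrac12c\beta y^s.$$

By Eq. (S14), these links contribute at most $K\beta^{-\alpha}MN^{-c}$, with the exponent $c$ of the hypothesis. Sum over the $O(\ln N)$ dyadic values of $y$ for which $\Omega_y$ touches a link. ∎

We apply the lemma in both $G$ and $\mathcal T$. In each, let $f'=(mu_T)^s$ on $T'$ and $f'=0$ elsewhere. Its volume bound follows from Eq. (S5). On links of $T'$ we have $F'=m\theta_T$, by Eq. (S3).

Every other half-edge at a vertex of $T'$ is assigned to an exit or to a faulty vertex. So Eq. (S12) gives

$$\sum_{e\notin T':\,|F'_e|>x}|F'_e|\le\mathcal E.\tag{S15}$$

Similarly, $m\theta_T$ is at most $x$ at each exit, and sums to at most $\mathcal E$ over the faulty vertices. Since $\theta_T$ is a unit flow,

$$\sum_{v\in\Omega_{x^2}}|\operatorname{div}F'(v)-m\mathbf 1_{v=r}|\le2x\operatorname{vol}\Omega_{x^2}+3\mathcal E .$$

In $G$, take $f$ from Eq. (S11). Then $|\operatorname{div}F(v)-m\mathbf 1_{v=r}|\le2k_v$. In $\mathcal T$, take $f=(mu)^s$, so that $F=m\theta$. By Eqs. (S5), (S11) and (S13), Lemma 4 applies in both cases.

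Define $\Theta$ on $G$ to be $m\theta$ on the links of $T'$ and zero elsewhere. We claim that

$$\sum_{e\text{ heavy}}|I_e-\Theta_e|=o(M).\tag{S16}$$

There are $o(M)$ heavy links by Eq. (S11). So the application in $G$ gives $\sum_{\rm heavy}|I_e-F'_e|=o(M)$.

It remains to bound $|F'_e-\Theta_e|$ on heavy links. Where $\max(|F'_e|,|\Theta_e|)\le x^3/4$, it is at most $|I_e-F'_e|$. The other links of $T'$ are covered by the application in $\mathcal T$. The other links outside $T'$ are covered by Eq. (S15). This proves Eq. (S16).

## VI. Proof of Theorem 1

*Upper bound on the average.* Suppose first that $M\le k_rx^5$. By Eq. (S11), the set $\{f>(x^6-1)^s\}$ has volume less than $k_r$. It would contain $r$ if nonempty, so it is empty. All loads are then at most $x^6$, and Eq. (S10) applies to all links.

If $M>k_rx^5$, Eq. (S16) gives

$$\sum_{e\text{ heavy}}|I_e|\le o(M)+m\sum_{w\ne o:\ m\theta(w)>x^3/2}\theta(w).$$

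The last sum is the mean, over the ray, of the number of $n\ge1$ with $m\theta(\xi_n)>x^3/2$. By Lemma 1, this number never exceeds $n_*$, and whp it is at most $L^{\rm in}+o(\ln N)$. Add Eq. (S10) with $z=x^3$. In both cases,

$$\langle L\rangle\le L^*+K_r\epsilon\ln N,\tag{S17}$$

where $K_r$ does not depend on $\epsilon$.

*The first part of a route.* Suppose that $M>k_rx^5$, and let $R=\{w\in T':m\theta(w)>x^4\}$. This set contains $o$ and has at most $(n_*+1)M/x^4$ vertices. Its non-root degrees are $O(x^{1/4})$. Hence $x^3\operatorname{vol}R=o(M)$.

Discard the routes that end in $R$ or use a non-heavy link touching $R$. Discard also those using a heavy link with $|I_e|>2|\Theta_e|$. By the volume bound and Eq. (S16), only $o(M)$ routes are lost.

Each remaining route descends $T'$ until its first vertex $w\notin R$, and at most $2m\theta(w)$ routes do so through a given $w$. No such $w$ is an ancestor of another. Put $n_1=\lfloor h_\alpha^{-1}\ln(M/(k_rx^5))\rfloor$. By Lemma 1(c), the number of remaining routes with $|w|\le n_1$ is whp at most

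$$2m\,P\big(m\theta(\xi_{n_1})\le x^4\mid\mathcal T\big)=o(M).$$

Let $X$ consist of $r$ and the nodes $i_w$ with $w\in T\setminus\{o\}$. We have shown that all but $o(M)$ routes visit $X$ after making at least $L^{\rm in}-5\epsilon h_\alpha^{-1}\ln N-1$ steps. If $M\le k_rx^5$, the same statement holds trivially with $X=\{r\}$.

*The second part of a route.* We show that all but $o(M)$ senders are at distance at least $L^{\rm out}-\epsilon\ln N$ from $X$. This is vacuous unless $\mu<\infty$ and $M\le N^{1-c}$.

In that case, by Eq. (1), each label adds a bounded expected volume to $X$. So $\operatorname{vol}X\le2M$ whp. All pairings revealed by the coupling lie inside $X$, and the others are uniform. Conditionally, for $j=O(\ln N)$, the expected number of paths of length $j$ that start in $X$ and then avoid it is at most

$$\operatorname{vol}X\;\frac{\big(\sum_{i\ne r}k_i(k_i-1)\big)^{j-1}\sum_ik_i}{\big(\sum_ik_i-\operatorname{vol}X-2j\big)^j}\le2M(\mu+o(1))^j.$$

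Thus whp only $o(N)$ nodes lie within the stated distance of $X$. The selected nodes are independent of the graph and the coupling, which proves the claim.

Together, the two parts show that all but $o(M)$ routes have

$$L_i\ge L^*-(1+5/h_\alpha)\epsilon\ln N-1.\tag{S18}$$

Now $L^*=O(\ln N)$, and

$$\frac1m\sum_i|L_i-L^*|=\langle L\rangle-L^*+\frac2m\sum_i(L^*-L_i)_+.$$

By Eqs. (S17) and (S18), this is at most $K_r\epsilon\ln N$ whp. Here $K_r$ is bounded in probability and $\epsilon$ is arbitrary. None of the exceptional events depends on the ground state or on its splitting. ∎

## VII. The standard ensembles

Regular degree sequences plainly satisfy Eq. (1). For random degree sequences we condition on the degrees, so it suffices to verify Eq. (1) in probability.

Take independent degrees with a finite moment of order $1+\eta$, adjusting one degree for parity. Splitting at a degree $b$ gives

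$$E\sum_kk|\rho_N(k)-\rho(k)|=O(b^2N^{-1/2}+b^{-\eta}).$$

Take $b=N^{1/8}$ and decrease $\eta$. The moment assumption also bounds the largest degree, and the second moments converge by the law of large numbers.

In an ER graph, the degree counts have means $N\rho(k)+O(1)$ and variances $O(N)$, with $\rho$ Poisson. Whp no degree exceeds $\ln N$, so Eq. (1) holds. Given its degrees, the graph is a uniform pairing conditioned to be simple. Whenever $\sum_ik_i^2=O(N)$, simplicity has probability bounded away from zero [17], so the conditioning preserves Theorem 1.

## References

[1] C. H. Yeung and D. Saad, Phys. Rev. Lett. **108**, 208701 (2012); arXiv:1202.0213.

[2] C. H. Yeung, D. Saad and K. Y. M. Wong, Proc. Natl. Acad. Sci. USA **110**, 13717 (2013).

[3] C. De Bacco, S. Franz, D. Saad and C. H. Yeung, arXiv:1401.8096.

[4] R. Harfouche, G. Piccioli and L. Zdeborová, arXiv:2405.10763.

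[5] C. Florescu, R. Kyng, M. Probst Gutenberg and S. Sachdeva, ICALP 2024, LIPIcs **297**, article 65.

[6] R. Lyons, R. Pemantle and Y. Peres, Ergodic Theory Dynam. Systems **15**, 593 (1995).

[7] P. Rousselin, arXiv:1708.06965.

[8] N. Berestycki, E. Lubetzky, Y. Peres and A. Sly, Ann. Probab. **46**, 456 (2018).

[9] I. Ayuso Ventura and Q. Berger, arXiv:2404.11564.

[10] R. van der Hofstad, G. Hooghiemstra and P. Van Mieghem, Random Struct. Algorithms **27**, 76 (2005); R. van der Hofstad, G. Hooghiemstra and D. Znamenski, Electron. J. Probab. **12**, 703 (2007).

[11] B. Bollobás and O. Riordan, J. Combin. Theory Ser. B **113**, 236 (2015).

[12] R. Lyons, Ann. Probab. **18**, 931 (1990).

[13] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016).

[14] N. Fountoulakis and B. Reed, Random Struct. Algorithms **33**, 68 (2008); D. Chen and Y. Peres, Ann. Probab. **32**, 2978 (2004).

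[15] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows* (Prentice Hall, 1993).

[16] L. Boccardo and T. Gallouët, J. Funct. Anal. **87**, 149 (1989).

[17] S. Janson, Combin. Probab. Comput. **18**, 205 (2009).
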